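# ZERO-SUM WEIGHTS GIVE A SHORT PROOF OF THE HALF-FLAT THEOREM FOR HOPFIELD READOUTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A modern Hopfield network answers a query with a softmax-weighted average of its stored patterns. The main theorem of Anonymous (2026) shows that, among splitting scores in general position, this map has a Euclidean concave–convex energy essentially only for the dot product. Its proof assigns a scale factor to every pair of patterns and then shows, by a case analysis on triangles, that the factors agree. We give a simpler proof. Symmetry of the Jacobian is a polynomial condition on the weights, so it extends to signed weights that sum to zero. At those weights the polynomial is a single outer product, and cancelling one linear form gives the classification. The proof is self-contained and covers the full statement. It also drops the hypothesis that the patterns are pairwise distinct.

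## 1 INTRODUCTION

A modern Hopfield network holds patterns $\Xi=[\xi_1,\dots,\xi_M]\in\mathbb R^{d\times M}$. It scores them against a query $x$, turns the scores into softmax weights $p$, and returns the *pattern readout* $T(x)=\Xi p$. For dot-product scores, each application of $T$ is a concave–convex step on an energy (Yuille & Rangarajan, 2003; Ramsauer et al., 2021). Santos et al. (2025) extend this to other weightings of the same scores. Smart et al. (2025) note that softmax attention needs a symmetry condition to be a gradient.

Anonymous (2026, Theorem 1), which we call the *source paper*, turns this condition into a classification. Its proof has a local stage and a global stage. The local stage expands the Jacobian over pairs and obtains $\phi_\mu-\phi_\nu=\lambda_{\mu\nu}(\xi_\mu-\xi_\nu)$ for the per-pattern score gradients $\phi_\mu$. The global stage shows that all $\binom M2$ scalars coincide. It treats non-collinear triples, collinear triples and disjoint pairs in turn. We know of no other proof of the theorem. *Can the common scalar be obtained directly?*

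It can, by leaving the probability simplex. Up to a positive factor, the Jacobian at unnormalised weights $w$ is

$$Q(w):=(\mathbf 1^\top w)\,\Xi\operatorname{diag}(w)\,\Phi^\top-(\Xi w)(\Phi w)^\top,\qquad \Phi=[\phi_1,\dots,\phi_M]. \tag{1}$$

This polynomial is defined for every $w\in\mathbb R^M$. When $\mathbf 1^\top w=0$ its first term vanishes, and the second term compares $\Xi$ with $\Phi$ on all patterns at once.

**Contributions.**

1. We replace the pairwise scalars and the triangle argument by one substitution and one cancellation (Lemma 1), and deduce the full theorem (Section 3.3).
2. The same proof allows repeated patterns. The hypothesis that remains is necessary for part (ii) of the theorem (Appendix A.2).

## 2 SETTING: SPLITTING SCORES AND THEIR JACOBIAN

**Retrieval maps.** We use the definitions of the source paper. Fix $\beta>0$ and let $T(x)=\Xi p(x)$, with $p(x)=\operatorname{softmax}(\beta s(x))$. The scores *split* if $\nabla s_\mu(x)=\phi_\mu+\psi(x)$, where $\psi$ does not depend on $\mu$. Differences of scores are then affine, so $s_\mu(x)=\phi_\mu^\top x+a_\mu+\sigma(x)$ for offsets $a_\mu$ and one function $\sigma$. The softmax ignores $\sigma$, and therefore

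$$p(x)=\frac{w(x)}{\mathbf 1^\top w(x)},\qquad w_\mu(x):=e^{\beta(\phi_\mu^\top x+a_\mu)}. \tag{2}$$

**Definition 1: Admissible retrieval map**

For a constant symmetric positive-definite $G$, the map $T$ is *$G$-admissible* if some convex $h:\mathbb R^d\to\mathbb R$ has $GT(x)\in\partial h(x)$ for all $x$. The associated energy is $\frac12x^\top Gx-h(x)$.

**The Jacobian.** Put $A(p)=\operatorname{diag}(p)-pp^\top$. Differentiating (2) gives $J_T=\beta\,\Xi A\Phi^\top$. Comparing with (1), for every $w$ with positive entries,

$$Q(w)=(\mathbf 1^\top w)^2\;\Xi\,A\big(w/\mathbf 1^\top w\big)\,\Phi^\top. \tag{3}$$

Since $A\mathbf 1=0$, we also have

$$\Phi=\lambda\Xi+v\mathbf 1^\top\quad\Longrightarrow\quad \Xi A\Phi^\top=\lambda\,\Xi A\Xi^\top. \tag{4}$$

The matrix $\Xi A\Xi^\top$ is the covariance of the patterns under $p$. It is positive semidefinite, and it is non-zero when all weights are positive and two patterns differ.

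## 3 WHAT ZERO-SUM WEIGHTS FORCE

### 3.1 THE THEOREM

Our hypothesis on the patterns is

> **(P)** If $M=2$, the two patterns differ. If $M\ge3$, no line contains all the patterns.

The source paper assumes (P) and also that the patterns are pairwise distinct. The statement below contains the full version of its Theorem 1, given in its Appendix B.2.

**Theorem 1: The admissible splitting scores generically form a half-flat**

Let the scores split, and let $T$ be their pattern readout.

(i) Suppose $\Phi=\lambda\Xi+v\mathbf 1^\top$ with $\lambda\ge0$ and $v\in\mathbb R^d$. Then $T$ is $I$-admissible. It is constant for $\lambda=0$. For $\lambda>0$ its largest weight goes to $\operatorname{argmax}_\mu(\lambda\xi_\mu^\top x+a_\mu)$. This is the dot-product rule for equal offsets and the nearest-neighbour rule for $a_\mu=-\frac\lambda2\|\xi_\mu\|^2$.

(ii) Assume (P). The matrix $\Xi A(p)\Phi^\top$ is symmetric positive semidefinite for all probability vectors $p$ exactly when $\Phi$ has the form in (i). For $M\ge2$, these $\Phi$ make up a closed half-flat of dimension $d+1$.

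(iii) Define

$$\Theta_{\mu\nu}:=(\xi_\mu-\xi_\nu)(\phi_\mu-\phi_\nu)^\top-(\phi_\mu-\phi_\nu)(\xi_\mu-\xi_\nu)^\top,\qquad B_z:=\sum_{\substack{\mu<\nu\\ \phi_\mu+\phi_\nu=z}}e^{\beta(a_\mu+a_\nu)}\,\Theta_{\mu\nu}.$$

The matrix $\Xi A(p(x))\Phi^\top$ is symmetric on a non-empty open set of queries exactly when every $B_z$ is zero. Suppose in addition that (P) holds and that the pair sums $\phi_\mu+\phi_\nu$, $\mu<\nu$, are distinct, as they are for generic $\Phi$. Then this symmetry implies $\Phi=\lambda\Xi+v\mathbf 1^\top$ for some $\lambda\in\mathbb R$ and $v\in\mathbb R^d$.

### 3.2 ONE SUBSTITUTION AND ONE CANCELLATION

We use one elementary fact: *a product of two non-zero linear forms is non-zero*. Indeed, if $f(y)\ne0$ and $g(y')\ne0$, then $fg$ is non-zero at $y$, at $y'$ or at $y+y'$.

**Lemma 1: Symmetry at zero-sum weights determines $\Phi$**

Assume (P). If $Q(w)$ is symmetric for all $w$ in $H:=\{w:\mathbf 1^\top w=0\}$, then $\Phi=\lambda\Xi+v\mathbf 1^\top$ for some $\lambda\in\mathbb R$ and $v\in\mathbb R^d$.

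*Proof.* For $M=1$ take $\lambda=0$ and $v=\phi_1$. Let $M\ge2$.

*Step 1: substitute.* Regard the rows of $\Xi$ and $\Phi$ as linear forms $f_i$ and $g_i$ on $H$. There $Q(w)=-(\Xi w)(\Phi w)^\top$, so symmetry reads

$$f_i\,g_j=f_j\,g_i\qquad\text{for all } i,j.$$

*Step 2: cancel.* The space $\Xi H$ is the span of the differences of the patterns. By (P), some $f_i$ is non-zero, say $f_1$. We claim that $g_1=\lambda f_1$ for some $\lambda$. For $M=2$ this holds because $H$ is a line. For $M\ge3$, (P) gives $\dim\Xi H\ge2$, so some $f_j$ is non-zero on $\ker f_1$. On that kernel $f_jg_1=f_1g_j=0$. Hence $g_1$ vanishes there, which is the claim.

Now $f_1\,(g_j-\lambda f_j)=0$ for every $j$, so $g_j=\lambda f_j$. Thus $\Phi-\lambda\Xi$ vanishes on $H$, which means that its columns are equal. □

### 3.3 PROOF OF THEOREM 1

*Part (i).* The common term $v^\top x$ drops out of (2), leaving $p=\operatorname{softmax}(\beta(\lambda\Xi^\top x+a))$. This gives the decision rule, and completing the square gives its nearest-neighbour case. For $\lambda=0$, $T$ is constant and is the gradient of a linear function. For $\lambda>0$, $T$ is the gradient of

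$$h(x)=\frac1{\beta\lambda}\log\sum_\mu e^{\beta(\lambda\xi_\mu^\top x+a_\mu)},$$

which is convex because its Hessian $J_T$ is positive semidefinite by (4).

*Part (ii).* Sufficiency is (4). For necessity, (3) shows that the polynomial $Q-Q^\top$ vanishes on the open positive orthant, and hence everywhere. Lemma 1 gives $\Phi=\lambda\Xi+v\mathbf 1^\top$, with $\lambda=0$ if $M=1$. If $M\ge2$, two patterns differ. Then (4) at uniform weights gives $\lambda\ge0$. For the same reason the linear map $(\lambda,v)\mapsto\lambda\Xi+v\mathbf 1^\top$ is injective, so it sends $[0,\infty)\times\mathbb R^d$ to a closed half-flat of dimension $d+1$.

*Part (iii).* In (1) the squares $w_\mu^2$ cancel, and the coefficient of $w_\mu w_\nu$ is $(\xi_\mu-\xi_\nu)(\phi_\mu-\phi_\nu)^\top$. The coefficients of $Q-Q^\top$ are therefore the $\Theta_{\mu\nu}$, and

$$(Q-Q^\top)(w(x))=\sum_z e^{\beta z^\top x}B_z,$$

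where $z$ runs over the distinct pair sums. These exponentials are linearly independent on every non-empty open set. Indeed, the operator $\prod_{z'\ne z}(z-z')^\top(\nabla-\beta z')$ multiplies $e^{\beta z^\top x}$ by a positive number and annihilates the others. With (3), this proves the equivalence.

If the pair sums are distinct, each $B_z$ has one term. Then $Q-Q^\top$ is the zero polynomial, and Lemma 1 applies. Distinctness is generic because it fails only on finitely many proper linear subspaces of $\mathbb R^{d\times M}$. □

## 4 COMPARISON AND SCOPE

The simplification is in the converse direction, which parts (ii) and (iii) share. Table 1 lists what changes.

Table 1: The converse direction in the two proofs.

| Task | Source paper, Appendix B.2 | This paper |
|---|---|---|
| Use symmetry in (ii) | Expand over pairs and isolate each pair term | Set $\mathbf 1^\top w=0$ |
| Find the scale | $\binom M2$ scalars $\lambda_{\mu\nu}$ | One scalar, read from one row |
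| Make the scale global | Compare coefficients in triangles, route collinear triples through a fourth pattern, and link disjoint pairs | Cancel $f_1$ |
| Hypothesis | (P) and pairwise distinct patterns | (P) |

The potential in (i), the sign and dimension arguments in (ii), and the use of independent exponentials in (iii) follow the source paper. Pair terms enter our proof only in (iii), whose statement is phrased in terms of them. We invoke none of that paper's lemmas, including its integrability lemma for Lipschitz fields. Appendix A.1 recovers its classification in every constant metric, again without them. Its results on the gradient readout and on cycles are separate, and we do not treat them.

## REFERENCES

Anonymous. The readout decides which Hopfield networks have a constant-metric energy. Under review at ICLR 2027, 2026.

Emil Artin. *Geometric Algebra*. Interscience, 1957.

Matej Brešar and Peter Šemrl. On locally linearly dependent operators and derivations. *Transactions of the American Mathematical Society*, 351(3):1257–1275, 1999.

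Clément de Seguins Pazzis. Local linear dependence seen through duality I. arXiv:1306.1845, 2013.

Daniel Jiwoong Im, Mohamed Ishmael Belghazi, and Roland Memisevic. Conservativeness of untied auto-encoders. In *AAAI Conference on Artificial Intelligence*, 2016.

Hubert Ramsauer et al. Hopfield networks is all you need. In *International Conference on Learning Representations*, 2021. arXiv:2008.02217.

Saul Santos, Vlad Niculae, Daniel McNamee, and André F. T. Martins. Hopfield-Fenchel-Young networks: A unified framework for associative memory retrieval. *Journal of Machine Learning Research*, 26(265):1–51, 2025.

Matthew Smart, Alberto Bietti, and Anirvan M. Sengupta. In-context denoising with one-layer transformers: connections between attention and associative memory retrieval. In *International Conference on Machine Learning*, 2025. arXiv:2502.05164.

Alan L. Yuille and Anand Rangarajan. The concave-convex procedure. *Neural Computation*, 15(4):915–936, 2003.

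Shiyu Zhao and Daniel Zelazo. Bearing rigidity and almost global bearing-only formation stabilization. arXiv:1408.6552, 2014.

## A CONSTANT METRICS AND THE PATTERN HYPOTHESIS

The proof of Theorem 1 uses nothing from this appendix.

### A.1 FROM ADMISSIBILITY TO THE HALF-FLAT

For pairwise distinct patterns, the following is contained in Corollary 2 of the source paper.

**Corollary 1: A constant metric moves the half-flat to $G\Xi$**

Assume (P) and distinct pair sums. Then $T$ is $G$-admissible if and only if $\Phi=\lambda G\Xi+v\mathbf 1^\top$ for some $\lambda\ge0$ and $v\in\mathbb R^d$.

*Proof.* By definition, $T$ is $G$-admissible exactly when $GT=(G\Xi)p$ is $I$-admissible. The columns of $G\Xi$ satisfy (P), so we may take $G=I$. Sufficiency is Theorem 1(i). Conversely, the subgradient inequalities at $x$ and at $y$ give

$$0\le h(y)-h(x)-T(x)^\top(y-x)\le\big(T(y)-T(x)\big)^\top(y-x).$$

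The map $T$ is smooth by (2), so the right side is $O(\|y-x\|^2)$ and $\nabla h=T$. Hence $J_T$ is the Hessian of a smooth convex function, and it is symmetric positive semidefinite. Theorem 1(iii) gives the form of $\Phi$. For $M\ge2$, (4) at any query gives $\lambda\ge0$. For $M=1$, take $\lambda=0$. □

### A.2 HYPOTHESIS (P) CANNOT BE WEAKENED

The equivalence in Theorem 1(ii) fails for every pattern set that violates (P). If $M\ge2$ and all patterns coincide, then $\Xi A=0$. Every $\Phi$ then meets the matrix condition, although $\lambda\Xi+v\mathbf 1^\top$ always has equal columns.

In the remaining case $M\ge3$ and, after relabelling, $\xi_\mu=\xi_0+t_\mu e$ with $e\ne0$ and $t_1\le\dots\le t_M$. We use the collinear example of the source paper. The strictly increasing vectors form an open subset of $\mathbb R^M$, so one of them, $r$, lies outside the span of $t$ and $\mathbf 1$. Then $\Phi=er^\top$ is not of the form $\lambda\Xi+v\mathbf 1^\top$. Yet the coefficients of $Q$ found in Section 3.3 give, for every $p$,

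$$\Xi A\Phi^\top=\sum_{\mu<\nu}p_\mu p_\nu\,(t_\mu-t_\nu)(r_\mu-r_\nu)\,ee^\top\succeq0.$$

## B RELATED WORK

**Symmetric Jacobians.** Im et al. (2016) use the symmetry test for auto-encoders, and Smart et al. (2025) use it for attention. The log-sum-exp potential of part (i) goes back to Ramsauer et al. (2021). The half-flat classification and the cancellation criterion of part (iii) are due to the source paper.

**Parallel configurations.** The triangle argument of the source paper is a form of a classical fact of affine geometry, that a dilatation is determined by the images of two points (Artin, 1957, Chapter II). Bearing rigidity asks more generally when edge directions determine a configuration up to translation and scale (Zhao & Zelazo, 2014). In our notation these arguments test only the vectors $e_\mu-e_\nu$, so they must pass a scale from edge to edge. Lemma 1 has all of $H$ available and needs no such passage.

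**Locally linearly dependent operators.** Step 1 of Lemma 1 says that $\Xi w$ and $\Phi w$ are linearly dependent for each $w\in H$. It is classical that two such operators are proportional or have their ranges in one line. See Brešar & Šemrl (1999) for the general theory, and de Seguins Pazzis (2013, Section 1.2) for a derivation from a result attributed to Schur. Step 2 proves the case we need from scratch, and we claim no novelty for that fact. Our contribution is the reduction to it, by evaluating the homogenised softmax Jacobian at weights that sum to zero.
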